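# Mirror Descent with Long Memory: Optimal Delay Cost for Constrained Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

How long an agent waits for feedback usually depends on where it has been. We study episodic adversarial Markov decision processes (MDPs) with bandit feedback, an arbitrary convex constraint on the occupancy measure, and delays chosen by an adversary who sees the trajectories. We show that on every constraint set a total delay $D$ costs only $\tilde O(H\sqrt D)$, where $H$ is the horizon. This is optimal. The algorithm is mirror descent whose proximal term involves all past iterates, weighted by the inverse square of their age. Some such change is necessary: with $S$ states, Follow-the-Regularized-Leader pays $\tilde\Omega(S^{1/4}\sqrt D)$ for every fixed regularizer, however it down-weights late observations. For known transitions and delays fixed in advance, we also settle two questions of Jin et al. (2022): unmodified O-REPS is optimal up to logarithms, although its iterates are not multiplicatively stable.

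## 1 Introduction

Feedback in reinforcement learning is often late, and its delay is rarely independent of what happened. A hard case takes longer to assess than an easy one. Agents also tend to operate under safety or resource requirements, which are convex constraints on the occupancy measure [1].

Jin, Lancewicki, Luo, Mansour and Rosenberg [2] gave the first regret bounds of order $\sqrt{K+D}$ for adversarial MDPs with delayed bandit feedback over $K$ episodes. Their delay term exceeds the lower bound of [3] by a factor $(HSA)^{1/4}$, where $A$ is the number of actions. They traced the difficulty to a ratio. For bandits, the probability of an arm grows by at most a constant factor while its feedback is pending, and this was not known on other convex sets. They asked whether the ratio is bounded, and whether standard algorithms can be optimal.

Later work removed the fourth root by forcing the ratio to be bounded, with a log-barrier [4, 5] or with local policy updates [6, 7]. All of these results assume that the delays are fixed before play.

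This paper obtains the optimal delay term without bounding the ratio. The result holds on every convex set, with high probability, for adaptive costs, and when each single cost is delayed by an adaptively chosen amount. It has no dependence on the largest delay.

**Table 1.** Regret up to logarithms and terms independent of $K$ and the delays. Starred bounds have a further term that grows with the largest delay. Bold rows are proved here and hold under any convex constraint.

| Algorithm | Transitions | Delays | Regret |
|---|---|---|---|
| Delayed UOB-REPS [2] | unknown | oblivious | $H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D$ * |
| Log-barrier FTRL [4] | known | oblivious | $H\sqrt{SAK}+H\sqrt D$ * |
| Log-barrier FTRL [5] | unknown | oblivious | $H^2S\sqrt{AK}+H\sqrt D$ * |
| Policy optimization [7] | unknown | oblivious | $H^3\sqrt{SAK}+H^3\sqrt D$ |
| **Unmodified O-REPS** | known | oblivious | $H\sqrt{SAK}+H\sqrt D$ |
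| **Long-memory UOB-REPS** | known | adaptive | $H\sqrt{SAK}+H\sqrt D$ |
| **Long-memory UOB-REPS** | unknown | adaptive | $H^2S\sqrt{AK}+H\sqrt D$ |
| Lower bound [3, 8] | known | oblivious | $H\sqrt{SAK}+H\sqrt D$ |

Section 3 treats oblivious delays. It shows that the ratio is unbounded for O-REPS, and that O-REPS is optimal anyway. Section 4 shows that this success ends once a delay can depend on the state. There the fourth root of [2] becomes a lower bound for the whole Follow-the-Regularized-Leader (FTRL) family. Section 5 contains the main result, a small change to mirror descent that passes this barrier.

With known transitions the main bound is minimax optimal in all parameters, up to logarithms. With unknown transitions its delay term is optimal. Its first term is then that of UOB-REPS [9], which recent work has improved for unconstrained MDPs [7, 10, 11].

### 1.1 Additional Related Work

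**Delays in bandits.** Optimal rates for oblivious delays were developed in [12, 13]. Arm-dependent delays are treated in [14] for experts and adversarial bandits, and in [15] for stochastic linear bandits.

**Delays and movement.** Delay has been related to optimism [16] and to the cost of moving between consecutive iterates [17, 18]. We control the movement at all time lags at once.

**Sources of the techniques.** Mixing with past iterates was introduced for tracking experts [19], and anchoring at the initial point appears in [20]. Cancelling errors against negative Bregman terms is familiar from optimistic methods [21]. Lemma C.4 is a discrete chaining bound of Garsia–Rodemich–Rumsey type [22]. Section 4 uses the known fact that FTRL with a fixed regularizer cannot profit from a closed loop of losses [23]. The regret decomposition and the conditioning on arrival order follow [2].

## 2 Preliminaries

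The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and step-dependent transitions $p$. We write $x=(h,s,a)$ for a step, state and action.

**Interaction.** Before episode $k$, the adversary chooses costs $c^k(x)\in[0,1]$ as a function of the past. The learner plays a policy $\pi^k$ and sees its trajectory. The cost incurred at step $h$ is delivered, with its label $(k,x)$, at the end of episode $k+d^k_h$.

Delays are *adaptive*: after each episode the adversary, knowing the whole history, decides which pending observations to deliver. We may assume that everything is delivered by the end of episode $K$. The only restriction is
$$\frac1H\sum_{k,h}d_h^k\le D .$$
If each episode has one delay $d^k$, this is the usual total delay. The adversary is *oblivious* if it fixes all costs and one delay per episode before play.

**Occupancy measures and constraints.** Let $q^{\pi,p'}(x)$ be the probability that $\pi$ visits $x$ under transitions $p'$. Write $q^\pi=q^{\pi,p}$, and let $\Delta(\mathcal M)$ be the set of all $q^\pi$. The learner is given a closed convex set $\mathcal C\subseteq\mathbb R^{HSA}$ such that $\mathcal X=\mathcal C\cap\Delta(\mathcal M)$ is nonempty.

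**Regret and violation.** These are
$$R_K=\max_{q^\star\in\mathcal X}\sum_{k=1}^K\langle q^{\pi^k}-q^\star,c^k\rangle,\qquad V_K=\sum_{k=1}^K\operatorname{dist}_{\ell_1}(q^{\pi^k},\mathcal C).$$

**Confidence sets.** Let $\mathcal P^k$ be the Bernstein confidence set of [9], built from the first $k-1$ trajectories. If $p$ is known, set $\mathcal P^k=\{p\}$. Let $\mathcal X^k$ be the set of occupancy measures over tuples $(h,s,a,s')$ whose transitions lie in $\mathcal P^k$ and whose marginals $q(x)$ lie in $\mathcal C$. It is convex and compact [9]. We use the following published result.

**Lemma 2.1** ([9, Lemmas 2 and 4], in the notation of [2]). *For any adaptively chosen Markov policies, with probability $1-O(\delta)$ we have $p\in\mathcal P^k$ for all $k$ and*
$$W:=\sum_{k,x}\max_{p',p''\in\mathcal P^k}\big|q^{\pi^k,p'}(x)-q^{\pi^k,p''}(x)\big|=\tilde O\big(H^2S\sqrt{AK}+H^3S^3A\big).$$

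If $p$ is known then $W=0$.

**Notation and conventions.** We set $\iota=\ln(10HSAK/\delta)$, and $\mathrm{KL}$ is the unnormalized relative entropy. The learner knows $K$ and $D$. Remark 5.2 removes the need to know $D$.

## 3 Delayed O-REPS with the Standard Estimator

In this section $p$ is known and the adversary is oblivious. O-REPS [8] plays $q^k=q(L^k)$, where
$$q(L)=\arg\min_{q\in\mathcal X}\Big\{\langle q,L\rangle+\frac1\eta\sum_xq(x)\ln q(x)\Big\},$$
$$L^k=\sum_{j+d^j<k}\hat c^j,\qquad \hat c^j(x)=\frac{c^j(x)\,\mathbb I\{\text{episode }j\text{ visits }x\}}{q^j(x)}.$$

During a delay of $d$ episodes an entry of $\eta L$ typically grows by about $\eta d$. The next result shows that no condition of the form $\eta d\le1/\mathrm{poly}(H,S,A)$ bounds the ratio of the iterates, even without constraints.

**Proposition 3.1.** *For every $H\ge4$ and $\beta\in(0,1]$ there is an unconstrained MDP with $S=3$ and $A=2$, and a vector $L$ whose only nonzero entry is $\beta/\eta$, such that for some reachable $x$,*
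$$q(L)(x)\ge\exp(2^{H-4}\beta)\,q(0)(x).$$

The algorithm nevertheless needs no barrier, no modified estimator and no skipping of long delays.

**Theorem 3.2.** *With $\eta=1/(24\sqrt{SAK+D})$, O-REPS satisfies, on every $\mathcal X$,*
$$\mathbb E[R_K]=O\big(H\sqrt{SAK+D}\,\log(2SAK)\big).$$

The idea is that coordinates with a large ratio carry little mass, at most a constant times the squared Hellinger distance between the two iterates. So the variance of an update is bounded in terms of the drift. The drift is in turn bounded in terms of the variances, and the two inequalities can be solved together. Both results are proved in Appendix A.

## 4 A Barrier for Delayed FTRL

We now let the delay depend on the state, and keep $p$ known.

A *leader algorithm* fixes $\gamma\in[0,K^{-1/2}]$ and any proper lower semicontinuous function $\phi$ on $\mathcal X$. Starting from $L^1=0$, it plays
$$q^k\in\arg\min_{q\in\mathcal X}\ \langle q,L^k\rangle+\phi(q).$$
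When a cost $c$ observed at $x$ in episode $k$ is delivered, the algorithm increases $L(x)$:

- by $c/(q^k(x)+\gamma)$ if the observation is on time;
- by any amount in $[0,c/q^k(x)]$, determined by the history, if it is late.

With fixed learning rates, this covers Hedge over the vertices of $\mathcal X$, entropic FTRL, log-barrier FTRL, and skipping. Under equality constraints entropic mirror descent coincides with FTRL, so it also covers O-REPS with the delay-adapted estimator of [2].

**Theorem 4.1.** *There is a constant $C$ with the following property. For every power of four $n\ge1024$ there is an MDP with $H=3$, $S=4n$, $A=2$ and linear equality constraints such that, for every integer $\tau\ge Cn^6$, with $K=7n^{3/2}\tau$ and $D=16\sqrt n\,\tau^2$, every leader algorithm has*
$$\mathbb E[R_K]\ge\frac{n^{1/4}\sqrt D}{256\sqrt{2\ln(4n)}}$$
*against some adversary. Only episodes that visit one particular state are delayed, and no delay exceeds $\sqrt D$.*

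Here $SAK\le D$, so the optimal regret on this instance is $\tilde O(\sqrt D)$ by Theorem 5.1.

The constraints tie the behavior at each of $n$ rare states to a Hadamard coefficient of the behavior at $n$ others. A leader algorithm with small regret must then, at some rare state, react quickly to costs placed elsewhere. The adversary makes it oscillate there and charges it for the oscillation, using delayed costs that sum to zero. The proof is in Appendix B.

## 5 Long-Memory UOB-REPS

The attack above works because FTRL gains nothing when it is made to oscillate. The following algorithm gains from oscillation at every time scale.

**Algorithm 1 (Long-memory UOB-REPS).** Set $q^0\equiv1/(S^2A)$. For $k=1,\dots,K$:

1. Let $g^k$ be the sum of the estimates (2) whose costs were delivered at the end of episode $k-1$. Compute
$$q^k=\arg\min_{q\in\mathcal X^k}\ \eta\langle q,g^k\rangle+\sum_{j=1}^{k-1}\frac{\mathrm{KL}(q\,\|\,q^{k-j})}{j(j+1)}+\frac{\mathrm{KL}(q\,\|\,q^0)}{k}.\tag{1}$$
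2. Play $\pi^k_h(a\mid s)\propto q^k(h,s,a)$ and update the confidence set.
3. Set $u^k(x)=\max_{p'\in\mathcal P^k}q^{\pi^k,p'}(x)$. When a cost from this episode is delivered, form
$$\hat c^k(x)=c^k(x)w^k(x),\qquad w^k(x)=\frac{\mathbb I\{\text{episode }k\text{ visits }x\}}{u^k(x)+\gamma}.\tag{2}$$

The estimator is the standard one [9, 24]. The weights in (1) sum to one. Hence (1) is the usual convex program of UOB-REPS, centered at a weighted geometric mean of the past iterates. It can be infeasible only if some confidence set has missed $p$, and then the learner plays arbitrarily.

**Theorem 5.1.** *Let $\eta=(SAK\iota+D)^{-1/2}$ and $\gamma=\sqrt{\iota/(SAK)}$. For every constraint set, and against adaptive costs and delays, Algorithm 1 satisfies with probability $1-O(\delta)$*
$$R_K\le W+O\big(\iota^2H\sqrt{SAK\iota+D}\big),\qquad V_K\le W.$$
*In particular, with known transitions every policy is feasible and $R_K=\tilde O(H\sqrt{SAK}+H\sqrt D)$. With unknown transitions, $R_K=\tilde O(H^2S\sqrt{AK}+H\sqrt D+H^3S^3A)$.*

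*Outline.* The usual telescoping argument, applied to (1), leaves a negative term $-\mathcal E/\eta$, where
$$\mathcal E=\sum_{s<t}\frac{\mathrm{KL}(q^t\,\|\,q^s)}{(t-s)(t-s+1)}.$$
The price is a penalty term larger by a factor $\log K$, the mean lag of the weights.

An observation at $x$ costs the learner the relative drop of $q(x)$ while it is pending. We treat it as pending for at least about $1/q(x)$ episodes, the typical time between visits to $x$. This accounts for the variance of the estimator as well as the delay. A chaining inequality then charges all the drops to $\mathcal E$. That inequality is deterministic, so it does not matter how the delays were chosen. Appendix C gives the full proof.

**Remark 5.2 (unknown $D$).** The delay accrued so far is observable. Start with the guess $D=SAK$, and restart with a doubled guess whenever the current run exceeds its guess. Apply Theorem 5.1 to each run, with everything delivered at the restart and zero costs afterwards. There are $O(\log K)$ runs, so the bounds change only by logarithms.

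**Remark 5.3 (semi-bandits).** With known transitions, the proof uses only that each action has at most $H$ items and that item $x$ is observed with probability $q^k(x)$. It therefore applies to any combinatorial semi-bandit with $N$ items. The regret is $\tilde O(\sqrt{H(NK+D')})$, where $D'$ is the sum of the adaptively chosen delays of all observed items.

## 6 Conclusions and Future Work

The optimal cost of delay is $\tilde\Theta(H\sqrt D)$ even with convex constraints and adaptive delays. Attaining it does not require bounded ratios. Standard O-REPS attains it for oblivious delays, no leader algorithm attains it for adaptive delays, and mirror descent with long memory does.

We have not combined (1) with the recent methods that give an optimal first term under unknown transitions [10, 11]. When transitions are unknown, our proof also needs the trajectories to be seen on time. The logarithmic factors are not optimized.

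## References

[1] E. Altman. *Constrained Markov Decision Processes.* 1999.

[2] T. Jin, T. Lancewicki, H. Luo, Y. Mansour, A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. NeurIPS 2022.

[3] T. Lancewicki, A. Rosenberg, Y. Mansour. Learning adversarial Markov decision processes with delayed feedback. AAAI 2022.

[4] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. COLT 2023.

[5] L. Zierahn et al. Journal version of [4]. JMLR 2025.

[6] T. Lancewicki, A. Rosenberg, D. Sotnikov. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. ICML 2023.

[7] A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.

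[8] A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS 2013.

[9] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML 2020.

[10] M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

[11] M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

[12] N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR 2019.

[13] J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS 2020.

[14] D. van der Hoeven, N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. AISTATS 2022.

[15] O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

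[16] G. Flaspohler et al. Online learning with optimism and delay. ICML 2021.

[17] A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

[18] H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.

[19] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR 2002.

[20] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. ICML 2020.

[21] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

[22] A. Garsia, E. Rodemich, H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. Indiana Univ. Math. J. 1970.

[23] E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. Machine Learning 2016.

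[24] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.

## Appendix A. Delayed O-REPS

Discard the coordinates on which all of $\mathcal X$ vanishes, so that $q(L)>0$. Let $\Phi(L)$ be the minimum value in the definition of $q(L)$, and put
$$B(L,L')=\Phi(L)+\langle q(L),L'-L\rangle-\Phi(L').$$
First-order optimality of $q(L')$ and of $q(L)$, respectively, gives the standard bounds
$$\eta B(L,L')\ge\mathrm{KL}(q(L)\|q(L')),\qquad \eta B(L,L+v)\le\sum_xq(L)(x)\big(e^{-\eta v(x)}-1+\eta v(x)\big).\tag{3}$$
Expanding the definition gives
$$B(L,L'+v)-B(L,L')=\langle q(L)-q(L'),v\rangle+B(L',L'+v).\tag{4}$$
Let $\rho(q,r)=\|\sqrt q-\sqrt r\|_2$. For occupancy measures $q,r$ and costs $c$ in $[0,1]$,
$$\rho(q,r)^2\le\min\{2H,\mathrm{KL}(q\|r)\},\qquad\langle q-r,c\rangle\le\tfrac12\|q-r\|_1\le\sqrt H\,\rho(q,r).\tag{5}$$

Order the episodes by arrival time, breaking ties by index. This order is deterministic, and each policy depends only on episodes that precede its own in the order. So, conditionally on the episodes preceding $k$, the iterate $q^k$ is determined and $\hat c^k$ has mean $c^k$.

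Let $M^k$ be the sum of the estimates preceding $k$, and let $r^k=q(M^k)$. Let $I_k$ be the set of episodes counted in $M^k$ but not in $L^k$, and let $N_k=|I_k|$. Then
$$\sum_kN_k\le D,\qquad|\{k:i\in I_k\}|\le\sqrt{2D},\qquad\sum_{k:\,i\in I_k}\frac1{N_k}\le1+\ln K.\tag{6}$$
For the first bound, $i\in I_k$ implies $k\le i+d^i\le k+d^k$. Thus whichever of the two episodes was played first is pending when the other starts. There are at most $D$ such pairs, and each is counted at most once.

For the other two bounds, $I_k$ is a stretch of the order that ends just before $k$. If $i\in I_k$ and $k$ lies $j$ places after $i$, then $N_k\ge j$. Different $k$ have different $j$, which gives both bounds.

### A.1 Proof of Theorem 3.2

Define the stability and drift terms
$$s_k=\mathbb E\,B(M^k,M^k+\hat c^k),\qquad b_k=\mathbb E\,\rho(q^k,r^k)^2,\qquad \Sigma=\sum_ks_k.$$
Let $q^\star$ be optimal. The identity $\langle r^k,\hat c^k\rangle=\Phi(M^k+\hat c^k)-\Phi(M^k)+B(M^k,M^k+\hat c^k)$ telescopes in arrival order. With (5), it gives
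$$\mathbb E[R_K]=\mathbb E\sum_k\langle q^k-r^k,c^k\rangle+\mathbb E\sum_k\langle r^k-q^\star,\hat c^k\rangle\le\sum_k\sqrt{Hb_k}+\Sigma+\frac{H\ln(SA)}\eta.\tag{7}$$

Since $b_k\le2H$ and $\min\{2,z^2\}\le2z$, Lemma A.1 below implies $b_k\le2\eta HN_k+2\eta\sum_{i\in I_k}s_i$. Insert this into the first inequality of that lemma and sum, using (6):
$$\Sigma\le2\eta HSAK+8\eta HD+8\eta\sqrt{2D}\,\Sigma.$$
As $8\eta\sqrt{2D}\le1/2$, we get $\Sigma\le16\eta H(SAK+D)$.

By Lemma A.1, Cauchy–Schwarz and (6),
$$\sum_k\sqrt{Hb_k}\le\eta HD+\sqrt{2\eta H}\sum_k\Big(\sum_{i\in I_k}s_i\Big)^{1/2}\le\eta HD+\sqrt{2\eta HD\,\Sigma\,(1+\ln K)}.$$
Substituting into (7) proves the theorem. ∎

### A.2 Bounds on the Stability and the Drift

**Lemma A.1.** *For every $k$,*
$$s_k\le2\eta HSA+4b_k,\qquad b_k\le\eta^2HN_k^2+2\eta\sum_{i\in I_k}s_i.$$

*Proof.* Condition on the episodes preceding $k$. Apply (3) together with $e^{-z}-1+z\le\min\{z,z^2/2\}$ for $z\ge0$. A coordinate with $r^k(x)\le4q^k(x)$ contributes at most $\eta r^k(x)/(2q^k(x))\le2\eta$ in expectation. Any other coordinate contributes at most $r^k(x)\le4(\sqrt{r^k(x)}-\sqrt{q^k(x)})^2$. This proves the first inequality.

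For the second, move from $L^k$ to $M^k$ by adding the estimates in $I_k$ in order. Let $y$ be the largest value of $\mathbb E\,B(L^k,\cdot)$ along the way. For $i\in I_k$, both $q^k$ and $r^i$ are determined by the episodes preceding $i$. By (3), (4) and (5), adding $\hat c^i$ increases the expectation by
$$\mathbb E\langle q^k-r^i,c^i\rangle+s_i\le\sqrt{\eta Hy}+s_i.$$
Hence $y\le N_k\sqrt{\eta Hy}+\sum_{i\in I_k}s_i$, and so $y\le\eta HN_k^2+2\sum_{i\in I_k}s_i$. Finally, $b_k\le\eta y$ by (3) and (5). ∎

### A.3 Proof of Proposition 3.1

The states are $\mathsf a$ (initial), $\mathsf b$ and $\mathsf o$. From $\mathsf b$ and $\mathsf o$, both actions lead to $\mathsf o$. In $\mathsf a$:

- *stay* leads to $\mathsf a$ with probability $\epsilon$, and otherwise to $\mathsf o$;
- *leave* leads to $\mathsf b$, except at step 1, where it leads to $\mathsf o$.

Put the loss $\beta/\eta$ on *leave* at step 1, allowing $\beta=0$. Let $z_h$ and $y_h$ be the occupancies of *stay* and *leave* in $\mathsf a$ at step $h$, and let $m_h=z_h+y_h$. Then $m_{h+1}=\epsilon z_h$. We let $\epsilon\to0$ with $H$ fixed.

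The Lagrange conditions give multipliers $v_h(s)$, with $v_{H+1}=0$, such that on reachable triples
$$v_h(s)=\ln q(h,s,a)+\eta L(h,s,a)+\sum_{s'}p_h(s'|s,a)v_{h+1}(s').$$
For $h\ge2$ this shows that $v_h\le0$. The state $\mathsf o$ has mass $1-O(\epsilon)$, so $v_h(\mathsf o)=O(1)$. Both $\mathsf b$ and $\mathsf o$ split their mass evenly between the actions, so $v_{h+1}(\mathsf b)-v_{h+1}(\mathsf o)=\ln y_h+o(1)$. Comparing the two actions in $\mathsf a$ gives
$$\ln\frac{z_1}{y_1}=\beta-\epsilon v_2(\mathsf a)+o(1),\qquad\ln\frac{z_h}{y_h^2}=-\epsilon v_{h+1}(\mathsf a)+o(1)\quad(2\le h<H).$$

As $v_{h+1}(\mathsf a)\le0$, for small $\epsilon$ we get $z_1\ge1/3$ and $z_h\ge m_h^2/8$. Also $z_H=m_H/2$. So every $z_h$ is at least a fixed power of $\epsilon$. The Lagrange condition for *stay* then gives $|v_h(\mathsf a)|=O(\ln(1/\epsilon))$, and hence $\epsilon v_h(\mathsf a)\to0$.

Therefore $z_1\to1/(1+e^{-\beta})$, and $m_{h+1}=(1+o(1))\epsilon m_h^2$ for $2\le h<H$. The ratio of $m_H$ to its value at $\beta=0$ tends to $(2/(1+e^{-\beta}))^{2^{H-2}}$. Since $\ln(2/(1+e^{-\beta}))>\beta/4$ on $(0,1]$, any small enough $\epsilon$ proves the claim. ∎

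## Appendix B. The Barrier for Delayed FTRL

### B.1 The Instance

Step 1 leads to one of $2n$ contexts, uniformly at random. At step 2, action $a\in\{\pm1\}$ in context $j$ leads to state $(j,a)$ with probability $3/4$, and otherwise to $(j,-a)$.

Let $z\in[-1,1]^n$ list the mean actions in the first $n$ contexts. Let $y\in[-1,1]^n$ list those in the other $n$, which we call *probes*. Let $\chi_1,\dots,\chi_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. The constraints require uniform actions at steps 1 and 3, and
$$y_i=\langle\chi_i,z\rangle/\sqrt n\qquad(i=1,\dots,n).$$
A step-3 triple under probe $i$ has probability $\frac1{8n}\pm\frac{y_i}{16n}$, and likewise for the other contexts. All $8n$ such probabilities lie in $[\frac1{16n},\frac3{16n}]$.

Costs occur only at step 3. Given $\xi\in[-1,1]^{2n}$, state $(j,\sigma)$ costs $(1+\sigma\xi_j)/2$. The expected cost is $\frac12+\frac1{8n}\langle\xi,(z,y)\rangle$, and we call the second term the *excess*. The adversary combines two moves:

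- A *push* of strength $\alpha\in[-1,1]$ in direction $i$ is $\xi=(\alpha\chi_i,0)$. Its excess is $\alpha y_i/(8\sqrt n)$.
- A *nudge* is $\xi=(0,\pm e_i)$. Its excess is $\pm y_i/(8n)$, which is $1/\sqrt n$ times that of the push of strength $\pm1$.

Only visits to one probe $i$ will be delayed. Nudges occur only while such visits are being held.

### B.2 Bound on the Cost of a Segment

Define
$$\varphi(v)=\min_{q\in\mathcal X}\Big\{\frac{\langle v,y\rangle}{8\sqrt n}+\phi(q)\Big\}.$$
We track a *position* $v\in\mathbb R^n$, initially $0$. A push adds $\alpha e_i$ to it. A late observation adds at most $16n$ to one entry of $L$. It therefore changes $\langle q,L\rangle$ by a constant plus $\psi y_i/(8\sqrt n)$, for some $|\psi|\le8\sqrt n$, and we add $\psi e_i$ to the position.

**Lemma B.1.** *Consider a fixed interval of episodes in which the pushes move the position from $v'$ to $v''$, with no late delivery before the interval ends. The learner's expected excess from these pushes is at least $\mathbb E[\varphi(v'')-\varphi(v')]-\varepsilon$, where $\varepsilon=60n\sqrt K$.*

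*Proof.* Let $c_\circ^k$ be $c^k$ restricted to the triples that would be reported on time, and let $\hat c^k_\circ$ be its estimate. On $\mathcal X$, the quantity $\langle q,c_\circ^k\rangle$ is a constant plus the excess of the push.

Let $\Phi(L)=\min_{q\in\mathcal X}\langle q,L\rangle+\phi(q)$. Optimality of $q^k$ gives
$$\langle q^k,\hat c_\circ^k\rangle\ge\Phi(L^k+\hat c_\circ^k)-\Phi(L^k).$$
The right side telescopes over the interval. The conditional mean of the left side is at most $\langle q^k,c^k_\circ\rangle$.

It remains to replace the on-time estimates by the true costs at the two endpoints. Each coordinate of $Z^k=\sum_{j<k}(\hat c^j_\circ-c^j_\circ)$ is a martingale of variance at most $16nK$, plus a bias of at most $16n\gamma K$. So $\mathbb E|Z^k(x)|\le20n\sqrt K$, and $\mathbb E\max_{q\in\mathcal X}|\langle q,Z^k\rangle|\le30n\sqrt K$. After the replacement the constants cancel, leaving $\varphi(v'')-\varphi(v')$. ∎

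### B.3 Proof of Theorem 4.1

Put $\lambda=\sqrt{2\ln(4n)}$ and $R=\tau\sqrt n/(64\lambda)$, which equals the claimed bound. For large $C$ we have $14n^{3/2}\varepsilon\le R$. Suppose that the expected regret is below $R$ against every adversary.

**Finding a sensitive probe.** For $\zeta\in\{\pm1\}^n$, push the position to $\tau\zeta$ in $n\tau$ episodes without delays, and then use $\xi=0$. By Lemma B.1,
$$\varphi(\tau\zeta)-\varphi(0)\le\frac{\tau}{8\sqrt n}\min_{q\in\mathcal X}\langle\zeta,y\rangle+R+\varepsilon.$$
Take $\zeta$ uniform. By Hoeffding's inequality, $\|\sum_i\zeta_i\chi_i/\sqrt n\|_\infty\le\lambda$ with probability at least $1/2$, and then $y=-\zeta/\lambda$ is feasible. The point $y=0$ is always feasible. Averaging gives
$$\varphi(0)-\mathbb E\varphi(\tau\zeta)\ge4R-R-\varepsilon\ge2R.$$
Now reveal the coordinates of $\zeta$ one at a time, setting the unrevealed ones to zero. One of the $n$ steps accounts for at least $2R/n$ of this gap. So there are $i$ and $b\in\{0,\pm\tau\}^n$, with $b_i=0$, such that $b^\pm=b\pm\tau e_i$ satisfy
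$$2\varphi(b)-\varphi(b^-)-\varphi(b^+)\ge4R/n.\tag{8}$$

**The attack.** Push the position to $b^-$, run $n^{3/2}$ cycles, push back to $0$, and then use $\xi=0$. This fits in $K$ episodes. A cycle has five segments of $\tau$ episodes each:

1. Push from $b^-$ to $b$, with positive nudges.
2. Push from $b$ to $b^+$.
3. Push from $b^+$ to $b$, with negative nudges.
4. Push from $b$ to $b^-$. Then deliver the episodes that visited probe $i$ in segments 1–3, which were all held. The position becomes $b^-+\Psi e_i$ for some $\Psi$.
5. Push back to $b^-$ with strength $-\Psi/\tau$.

The number of held episodes in a cycle is binomial with mean $3\tau/(2n)$. If it ever reaches $\lfloor4\tau/n\rfloor$, the adversary holds no further episodes and uses $\xi=0$ from then on. This has probability at most $n^{3/2}e^{-\tau/n}$. All quantities below are at most $K\,\mathrm{poly}(n)$, so this event changes their expected total by less than $R$.

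Outside this event $|\Psi|\le32\tau/\sqrt n\le\tau$, so segment 5 is legal. The total delay is always at most $n^{3/2}\cdot(4\tau/n)\cdot4\tau=D$.

**The regret.** Compare the learner with the minimizer $q^-$ in the definition of $\varphi(b^-)$, whose probe actions we call $y^-$. Apply Lemma B.1 to each segment and to the two journeys.

- The pushes outside the fifth segments form closed loops. They cost $q^-$ nothing, and the learner's lower bounds telescope to zero.
- A fifth segment costs $q^-$ exactly $-\Psi y^-_i/(8\sqrt n)$. The learner's lower bound $\varphi(b^-)-\varphi(b^-+\Psi e_i)$ is at least this, by the definition of $\varphi$.
- The nudges cost $q^-$ nothing. They cost the learner $1/\sqrt n$ times the pushes of segments 1 and 3. By (8), the lower bounds add up to at least $4R/n^{3/2}$ per cycle.

The errors $\varepsilon$ total at most $14n^{3/2}\varepsilon\le R$. So the expected regret is at least $4R-R-R>R$, a contradiction. ∎

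## Appendix C. Long-Memory UOB-REPS

We may assume $K\ge SA\iota$, since otherwise $R_K\le HK$ proves the regret bound. Then $\iota w^k(x)\le\iota/\gamma\le K$.

Let $\Lambda=\lceil\log_2K\rceil$ and $T=2^{\Lambda+1}$. For the analysis only, continue the recursion (1) up to time $T$, with $\mathcal X^t=\mathcal X^K$ for $t>K$ and $g^t=0$ for $t>K+1$. For $0\le\ell\le\Lambda$, the *$\ell$-blocks* are the consecutive intervals of length $2^\ell$ that partition $\{1,\dots,2^\Lambda\}$. Put $w^k=0$ for $k>K$, and define
$$a_j=\frac1{j(j+1)},\qquad\mathcal E=\sum_{1\le s<t\le T}a_{t-s}\,\mathrm{KL}(q^t\|q^s).$$

### C.1 The Good Event

**Lemma C.1.** *With probability $1-O(\delta)$, the conclusions of Lemma 2.1 hold together with the following.*

- *(G1) $\sum_k\big(\langle q^{\pi^k},c^k\rangle-\langle q^k,\hat c^k\rangle\big)\le W+\gamma HSAK+H\sqrt{2K\iota}$.*
- *(G2) $\sum_k(\hat c^k(x)-c^k(x))\le\iota/\gamma$ for every $x$.*
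- *(G3) $\sum_{k\in I}w^k(x)\,\mathbb I\{\iota w^k(x)\le2^\ell\}\le3\cdot2^\ell$ for every $x$, every $\ell$ and every $\ell$-block $I$.*

*Proof.* Let $\mathbb E_k$ condition on everything before the trajectory of episode $k$, including $c^k$ and all pending observations. Stop all sums at the first $k$ with $p\notin\mathcal P^k$, which changes nothing on the event of Lemma 2.1. Until then $u^k\ge\max\{q^k,q^{\pi^k}\}$, and so $\mathbb E_kw^k(x)\le1$.

The $k$-th term in (G1) has conditional mean
$$\sum_x\frac{c^k(x)q^{\pi^k}(x)}{u^k(x)+\gamma}\big(u^k(x)+\gamma-q^k(x)\big)\le\sum_x\big(u^k(x)-q^k(x)\big)+\gamma HSA.$$
Since $0\le\langle q^k,\hat c^k\rangle\le H$, Azuma's inequality gives (G1).

(G2) is the implicit exploration bound of [24]. Indeed, $\gamma\hat c^k(x)\le\ln(1+\gamma c^k(x)/u^k(x))$ on a visit to $x$. So $\mathbb E_ke^{\gamma\hat c^k(x)}\le e^{\gamma c^k(x)}$, and Markov's inequality applies.

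The terms $Y_k$ in (G3) lie in $[0,b]$ with $b=2^\ell/\iota$, and $\mathbb E_kY_k\le1$. So $\mathbb E_ke^{Y_k/b}\le e^{2/b}$, and $\sum_{k\in I}Y_k\le2|I|+b\iota$ except with probability $e^{-\iota}$. A union bound over the triples and the at most $4K$ blocks finishes the proof. ∎

None of these events refers to the delays. The rest of the proof is deterministic.

### C.2 Proof of Theorem 5.1

Work on the good event. The marginal of $q^k$ lies in $\mathcal C$, so $V_K\le\sum_k\|q^{\pi^k}-q^k\|_1\le W$.

Fix $q^\star\in\mathcal X$. Extended by the true transitions, it belongs to every $\mathcal X^t$. If episode $k$ visits $x=(h,s,a)$, let $t(k,x)=k+d^k_h+1$. This is the first iterate that uses the observation. Then
$$\begin{aligned}\sum_k\langle q^{\pi^k}-q^\star,c^k\rangle={}&\sum_k\big(\langle q^{\pi^k},c^k\rangle-\langle q^k,\hat c^k\rangle\big)+\sum_k\langle q^\star,\hat c^k-c^k\rangle\\&+\underbrace{\sum_{t\le T}\langle q^t-q^\star,g^t\rangle}_{\text{Reg}}+\underbrace{\sum_{(k,x)\text{ visited}}\hat c^k(x)\big(q^k(x)-q^{t(k,x)}(x)\big)}_{\text{Drift}}.\end{aligned}$$

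By (G1) and (G2), the first line is at most $W+O(H\sqrt{SAK\iota})$. Add the bounds of Lemmas C.2 and C.3. The terms $\mp\mathcal E/\eta$ cancel, leaving
$$\text{Reg}+\text{Drift}=O\big(\iota^2H/\eta+\iota^2\eta H(D+SAK\iota)\big).$$
The choice of $\eta$ completes the proof. ∎

### C.3 Bound on the Regret of the Updated Iterates

**Lemma C.2.** $\ \text{Reg}\le\big(H\ln(S^2A)(1+\ln T)-\mathcal E\big)/\eta$.

*Proof.* Let $G_t$ be the objective in (1) at time $t$. Its weights sum to one, so $G_t$ is the negative entropy plus an affine function. The Pythagorean inequality for entropic projections gives
$$G_t(q^\star)\ge G_t(q^t)+\mathrm{KL}(q^\star\|q^t).$$
By induction, all these quantities are finite. Write $\kappa_t=\mathrm{KL}(q^\star\|q^t)$. Dropping the term $-\mathrm{KL}(q^t\|q^0)/t$, we obtain
$$\eta\langle q^t-q^\star,g^t\rangle\le\frac{\kappa_0}t+\sum_{s=1}^{t-1}a_{t-s}\kappa_s-\kappa_t-\sum_{s=1}^{t-1}a_{t-s}\mathrm{KL}(q^t\|q^s).$$
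Sum over $t\le T$. For $s\ge1$, the total coefficient of $\kappa_s$ is at most $\sum_ja_j-1=0$. The coefficient of $\kappa_0$ is at most $1+\ln T$, and $\kappa_0\le H\ln(S^2A)$. ∎

### C.4 Bound on the Drift

**Lemma C.3.** *With $\theta=12(\Lambda+1)(\Lambda+2)\eta$,*
$$\text{Drift}\le\mathcal E/\eta+2\theta H(D+K+6SAK\iota).$$

*Proof.* Let $f_x(t)=\sqrt{q^t(x)}$. For an interval $J$, define
$$\operatorname{osc}_J(f)=\max_{s,t\in J}|f(s)-f(t)|,\qquad E_J(f)=\sum_{s<t\text{ in }J}a_{t-s}(f(t)-f(s))^2.$$
Write $E(f)$ when $J=\{1,\dots,T\}$. Relative entropy dominates the squared Hellinger distance, and does not increase under marginalization. Hence
$$\sum_xE(f_x)\le\mathcal E.\tag{9}$$

Consider an observation $(k,x)$ with delay $d$ and weight $w=w^k(x)$. Its *scale* is the least $\ell$ with $2^\ell\ge\max\{d+1,\iota w\}$. This satisfies $0\le\ell\le\Lambda$. Let $I$ be the $\ell$-block containing $k$, and let $I^+$ be $I$ together with the next $2^\ell$ times. Both $k$ and $t=t(k,x)$ lie in $I^+\subseteq\{1,\dots,T\}$.

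We have $q^k(x)-q^t(x)\le2f_x(k)\operatorname{osc}_{I^+}(f_x)$. Also $wq^k(x)\le1$, so $wf_x(k)\le\sqrt w$. The observation therefore contributes at most
$$2\sqrt w\,\operatorname{osc}_{I^+}(f_x)\le\theta2^\ell+\frac{w}{\theta2^\ell}\operatorname{osc}_{I^+}(f_x)^2.\tag{10}$$

For the first terms of (10), note that $2^\ell\le2(d+1+\iota w)$. By (G3) with $\ell=\Lambda$, we have $\sum_{k,x}w^k(x)\le6HSAK$. So these terms sum to at most $2\theta H(D+K+6SAK\iota)$.

For the second terms, fix $x$, $\ell$ and $I$. By (G3), the observations of $x$ in $I$ that have scale $\ell$ have total weight at most $3\cdot2^\ell$. By Lemma C.4, they contribute at most
$$\frac3\theta\operatorname{osc}_{I^+}(f_x)^2\le\frac{12(\ell+1)}\theta E_{I^+}(f_x).$$
For fixed $\ell$, each pair of times lies in at most two of the intervals $I^+$. Summing over $I$, $\ell$ and $x$, and using (9), bounds the total by
$$\frac{24}\theta\sum_{\ell=0}^\Lambda(\ell+1)\,\mathcal E=\frac{\mathcal E}\eta.\qquad∎$$

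### C.5 Auxiliary Lemma

**Lemma C.4.** *If $J$ consists of $2^j$ consecutive integers, then $\operatorname{osc}_J(f)^2\le4j\,E_J(f)$.*

*Proof.* Fix $t\in J$. Halve $J$ repeatedly to obtain intervals $\{t\}=J_0\subset\dots\subset J_j=J$ with $|J_i|=2^i$. Let $\mu_i$ be the average of $f$ on $J_i$. Then $\mu_{i-1}-\mu_i$ is half the difference between the averages on $J_{i-1}$ and on $J_i\setminus J_{i-1}$. By Jensen's inequality,
$$(\mu_{i-1}-\mu_i)^2\le4^{-i}\sum_{s\in J_{i-1}}\ \sum_{s'\in J_i\setminus J_{i-1}}(f(s)-f(s'))^2.$$
Each pair in this sum has $|s-s'|\le2^i-1$, so $a_{|s-s'|}\ge4^{-i}$. No pair occurs for two values of $i$. Hence $\sum_i(\mu_{i-1}-\mu_i)^2\le E_J(f)$.

Cauchy–Schwarz now gives $|f(t)-\mu_j|\le\sqrt{jE_J(f)}$. The average $\mu_j$ does not depend on $t$, so the triangle inequality finishes the proof. ∎
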